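# A faster weighted independent even factor algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted independent even factor problem asks for a heaviest vertex-disjoint family of directed paths and even directed cycles whose tails and heads are independent in two given matroids. Restricted to odd-cycle-symmetric weighted digraphs, it still contains weighted nonbipartite matching and weighted matroid intersection. Takazawa solved this case in $O(n^4\gamma+n^5)$ time, where $n$ is the number of vertices and $\gamma$ is the cost of an independence test.

Under the same assumption, we give a deterministic, strongly polynomial primal-dual algorithm that runs in $O(n^3\gamma)$ time. A second implementation makes only $O(n^{5/2}\log^4 n)$ independence tests. Without matroid constraints the running time is $O(\min\{n^3,nm\log n\})$ for $m$ edges, compared with the earlier $O(n^3m)$. The main tool is a perturbation that keeps the tight auxiliary graph acyclic, so that one search tree survives all shrinking and expanding between two augmentations.

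**Keywords:** Independent even factor, Primal-dual algorithm, Strongly polynomial algorithm, Nonbipartite matching, Matroid intersection

**Mathematics Subject Classification:** 90C27, 05C70, 05C85

## 1 Introduction

Weighted nonbipartite matching and weighted matroid intersection both have primal-dual algorithms that perform one search per augmentation [7, 9]. Cunningham and Geelen united the two problems, first through independent path-matchings [6] and then through *independent even factors* (see [5]). An even factor consists of vertex-disjoint directed paths and even directed cycles. It is independent if the tails of its edges are independent in one matroid and the heads are independent in another. We write WIEFP for the problem of finding one of maximum weight, WEFP for the version without matroids, and IEFP and EFP for the corresponding cardinality problems.

All four problems are NP-hard in general. They become tractable in *odd-cycle-symmetric* weighted digraphs, where every odd cycle has a reverse cycle of the same weight. Let $n$ and $m$ be the numbers of vertices and edges, and let $\gamma\ge1$ be the cost of an independence test. Pap [20] found an $O(n^4)$ combinatorial algorithm for the EFP in this class. It was extended to the WEFP by Takazawa [23], with time $O(n^3m)$, and to the IEFP by Iwata and Takazawa [16], with time $O(n^4\gamma)$.

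Takazawa [24] then solved the WIEFP in $O(n^4\gamma+n^5)$ time and derived a dual integrality theorem. The same paper records that Cunningham and Geelen's reduction to valuated matroid intersection gives $O(n^3\gamma+n^6m)$. We know of no later improvement of these two bounds.

Algorithms based on Pap's method change the current even factor whenever they shrink an odd cycle, and this destroys the search forest. Babenko [2] rebuilt the forest on a sparse subgraph and solved the EFP in $O(n^3\log n)$ time. He suggested, without details, that the weighted and independent versions could also benefit, and he noted that even an $O(nm)$ bound for the EFP is nontrivial. For unweighted instances with matroids represented over a common field, there is also Harvey's randomized algebraic algorithm [14].

Our contribution is an algorithm for the WIEFP that never restarts its search between augmentations. It gives the following deterministic bounds, all for odd-cycle-symmetric weighted digraphs. Here $\omega>2$ is any exponent achievable for matrix multiplication.

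| Problem | Earlier bounds | This paper |
|---|---|---|
| WIEFP, independence oracles | $O(n^4\gamma+n^5)$ and $O(n^3\gamma+n^6m)$ [24] | $O(n^3\gamma)$ (Theorem 15) and $O(n^{5/2}(\gamma+n)\log^4n)$ (Theorem 20) |
| WIEFP, matroids given by matrices | $O(n^5)$ [24] | $O(n^{\omega+1})$ (Theorem 16) |
| WEFP | $O(n^3m)$ [23] | $O(\min\{n^3,nm\log n\})$ (Theorem 17) |

As in [24], we also obtain an optimal dual solution, which is integral for integral weights. The last row improves Babenko's bound for the unweighted problem. It is also within a logarithmic factor of Gabow's $O(nm+n^2\log n)$ bound for weighted matching [10].

For weighted matroid intersection of rank $r$, Ene and Nguyen [8] list $O(nr^2)$ tests as the best strongly polynomial bound. Thus Theorem 20 uses fewer tests even in that special case when $r=\Theta(n)$. Scaling algorithms such as [8] use fewer still for moderate integer weights, but they do not treat even factors.

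We use the linear program of [24], blossoms in the manner of Edmonds [7] and Pap [20], and matroid potentials in the manner of Frank [9]. Shortest-path searches with shrinking also occur in [12, 17]. The new ingredients are the following.

- If the tight auxiliary graph is acyclic, any odd cycle that an augmentation would create already fits the *current* even factor. It can therefore be shrunk without a primal change (Propositions 8 and 11).
- Acyclicity can be created by a perturbation that respects odd-cycle-symmetry, and it can be preserved when blossoms are expanded (Proposition 10).

Section 2 fixes the terminology, and Section 3 treats blossoms and optimality conditions. Section 4 presents the algorithm and its implementations.

## 2 Definitions

### 2.1 Basic notations

Let $G=(V,E)$ be a digraph without loops, parallel edges or isolated vertices. The reverse of $e=uv$ is $\bar e=vu$, and $\bar F=\{\bar e\mid e\in F\}$. The sets of tails and heads of $F\subseteq E$ are $\partial^+F$ and $\partial^-F$. We write $E[U]$ for the edges with both ends in $U$, and $f(S)$ for $\sum_{x\in S}f(x)$. Paths and cycles are simple, and in digraphs they are directed unless stated otherwise. A path may have length zero.

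For a matroid, $\rho$ is the rank function, $\mathrm{cl}$ is the closure, and $C(I\mid v)$ is the fundamental circuit of $v\in\mathrm{cl}(I)\setminus I$. We use three standard facts [21, Chapters 39–40], in which $I$ is independent and $w\ge0$.

- **(M1)** $I$ has maximum $w$-weight if and only if $w(v)\le0$ for $v\notin\mathrm{cl}(I)$, and $w(v)\le w(u)$ for $v\in \mathrm{cl}(I)\setminus I$ and $u\in C(I\mid v)$.
- **(M2)** Let $u_1,\dots,u_k\in I$ and $v_1,\dots,v_k\in\mathrm{cl}(I)\setminus I$ be distinct. Suppose that a permutation $\pi$ satisfies $u_i\in C(I\mid v_{\pi(i)})$ for all $i$ exactly when it is the identity. Then replacing all $u_i$ by all $v_i$ gives an independent set with the same closure as $I$.
- **(M3)** If $w_1>\dots>w_k$ are the positive values of $w$ and $w_{k+1}=0$, then the maximum weight of an independent set is $\sum_i(w_i-w_{i+1})\rho(\{v\mid w(v)\ge w_i\})$.

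### 2.2 Problem definition

Let $c\in\mathbf R_+^E$, and let $\mathbf M^+$ and $\mathbf M^-$ be matroids on $V$. Superscripts indicate which matroid is meant.

**Definition 1.** An *even factor* is an edge set $M$ forming vertex-disjoint paths and even cycles. It is *independent* if $\partial^+M$ is independent in $\mathbf M^+$ and $\partial^-M$ is independent in $\mathbf M^-$.

**Problem 2 (WIEFP).** Find an independent even factor $M$ with $c(M)$ maximum.

**Definition 3.** The pair $(G,c)$ is *odd-cycle-symmetric* if $\bar C\subseteq E$ and $c(\bar C)=c(C)$ for each odd cycle $C$.

We assume this property from now on. Arithmetic operations and comparisons have unit cost.

## 3 Preliminaries for the algorithm

### 3.1 Paired edges

Let $\Gamma$ be the undirected graph with an edge $\{u,v\}$ whenever $uv,vu\in E$. Call $uv$ *paired* if $\{u,v\}$ lies in a nonbipartite 2-connected component of $\Gamma$. Every odd cycle of $G$ consists of paired edges. A *digon* is a set $\{e,\bar e\}$ with $e$ paired.

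A function $f$ on $E$ is *balanced* if $f(C)=f(\bar C)$ for every cycle $C$ of paired edges. Functions of the form $f(uv)=f_1(u)+f_2(v)$ are balanced, and so is the indicator function of any $E[U]$. The next fact is closely related to Z. Király's characterization of odd-cycle-symmetric digraphs (see [18]).

**Proposition 4.** *The weight $c$ is balanced.*

*Proof.* A cycle of paired edges of length at least three lies in one nonbipartite 2-connected component. The map $C\mapsto c(C)-c(\bar C)$ extends linearly to the real cycle space of that component. It therefore suffices to show that odd cycles span this space.

Take an open ear decomposition starting from an odd cycle $C_0$. By Menger's theorem, the ends of each ear are joined to $C_0$ by two disjoint paths in the graph built before that ear. One of the two resulting segments of $C_0$ completes an odd cycle containing the ear. Together with $C_0$, these cycles are linearly independent, and their number is the dimension of the cycle space. ∎

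### 3.2 Blossoms

We maintain a laminar family $\mathcal B$ of vertex sets, called *blossoms*. A *cell* is a blossom or a singleton. The *children* of a blossom $B$ are the maximal cells properly contained in it. Their number is odd and at least three, and they are joined cyclically by a specified set $C_B$ of paired edges. The edges of $C_B\cup\bar C_B$, for $B\in\mathcal B$, are the *ring edges*.

Let $G/\mathcal B$ be obtained by contracting the maximal cells. Its edges are called *exposed*, and $M/\mathcal B$ denotes the set of exposed edges of $M$.

For a cell $B$ and $x,y\in B$, we define the *filling* $N(B,x,y)$ recursively. It is empty if $B$ is a singleton. Otherwise let $X\ni x$ and $Y\ni y$ be children of $B$.

1. Choose the even path from $X$ to $Y$ in $C_B\cup\bar C_B$. It has length zero if $X=Y$.
2. Cover the other children by disjoint digons from $C_B\cup\bar C_B$.
3. Add $N(A,x_A,y_A)$ for each child $A$. Here $x_A$ is the head of the chosen edge entering $A$ and $y_A$ is the tail of the chosen edge leaving $A$, with $x_X=x$ and $y_Y=y$.

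By induction, the filling consists of an even path from $x$ to $y$ and of digons, which together partition $B$. It has $|B'|-1$ edges inside every blossom $B'\subseteq B$. Inserting such even paths *lifts* a cycle of $G/\mathcal B$ to a cycle of $G$ of the same parity.

An even factor $M$ *fills* $\mathcal B$ if $M\cap E[A]$ is a filling $N(A,x,y)$ for each maximal cell $A$. We call $x$ the *entry* and $y$ the *exit* of $A$. An edge of $M$ can enter $A$ only at $x$ and can leave $A$ only at $y$.

**Proposition 5** (cf. [23])**.** *Let $f\ge0$ be balanced and zero on ring edges. Let $C$ be a cycle of $G/\mathcal B$ that is odd or consists of paired edges. Then all edges of $C$ are paired, and if $f$ vanishes on $C$, it vanishes on $\bar C$.*

*Proof.* In either case the lift $C'$ consists of paired edges. If $f$ vanishes on $C$, then $f(\bar C')=f(C')=0$. ∎

### 3.3 Linear programming formulation

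Let $\mathcal U$ be the family of odd vertex sets of size at least three. The following dual program from [24] bounds the weight of every independent even factor from above:

$$
\begin{aligned}
\text{(D)}\quad\text{minimize}\quad&\sum_{U\subseteq V}\bigl(\rho^+(U)y^+(U)+\rho^-(U)y^-(U)\bigr)+\sum_{U\in\mathcal U}(|U|-1)z(U)\\
\text{subject to}\quad&\sum_{U\ni u}y^+(U)+\sum_{U\ni v}y^-(U)+\sum_{U\in\mathcal U:\,u,v\in U}z(U)\ge c(uv)\quad(uv\in E),\\
&y^+,y^-,z\ge0 .
\end{aligned}
$$

Our dual variables are $p^\pm,q^\pm\in\mathbf R^V$, $z\in\mathbf R^{\mathcal B}$ and a scalar $\lambda$. Put $I=\partial^+M$, $J=\partial^-M$ and

$$c'(uv)=p^+(u)+p^-(v)+\sum_{B\in\mathcal B:\,u,v\in B}z(B)-c(uv).$$

By Proposition 4, $c'$ is balanced. We maintain the following conditions.

- **(C1)** $M$ is an independent even factor that fills $\mathcal B$.
- **(C2)** $c'\ge0$, with equality on $M$ and on ring edges.
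- **(C3)** $p^+,q^+\ge\lambda\ge0$ and $p^-,q^-,z\ge0$.
- **(C4)** $p^+\ge q^+$ on $I$ and $p^+\le q^+$ outside $I$. The same holds for $p^-,q^-$ and $J$.
- **(C5)** $I$ is a maximum-weight independent set of $\mathbf M^+$ for $q^+-\lambda$, and $J$ is one of $\mathbf M^-$ for $q^-$.

**Proposition 6.** *If (C1)–(C5) hold and $\lambda=0$, then $M$ is optimal and $(p^+,p^-,z)$ yields an optimal solution of (D). This solution is integral if $(p^+,p^-,z)$ is.*

*Proof.* For an independent set $I'$, conditions (C4) and (C5) give $p^+(I')-p^+(I)\le q^+(I')-q^+(I)\le0$. Thus $I$ maximizes $p^+$, and likewise $J$ maximizes $p^-$.

Let $y^\pm$ assign to the level sets of $p^\pm$ the coefficients appearing in (M3). By (C2) and (C3), $(y^+,y^-,z)$ is feasible. Its value is $p^+(I)+p^-(J)+\sum_B(|B|-1)z(B)$, which equals $c(M)$ by (C1) and (C2). ∎

## 4 Algorithm description

The algorithm works in *phases*. Each phase is one search, during which $M$ stays fixed.

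**The auxiliary graph.** The digraph $G^*$ has nodes $s$ and $t$, nodes $v^\oplus,v^\ominus$ for each $v\in V$, and nodes $A^+,A^-$ for each maximal cell $A$. We speak of *nodes* and *arcs* in $G^*$, and of *vertices* and *edges* in $G$. In the table, $v^\pm$ means $A^\pm$ for the maximal cell $A\ni v$.

| Type | Arc | Present when | Reduced cost |
|---|---|---|---|
| source | $s\to v^\oplus$ | $v\notin\mathrm{cl}^+(I)$ | $\lambda-q^+(v)$ |
| exchange | $u^\oplus\to v^\oplus$ | $v\in\mathrm{cl}^+(I)\setminus I$, $u\in I\cap C^+(I\mid v)$ | $q^+(u)-q^+(v)$ |
| link | $v^\oplus\to v^+$ | $v\notin I$ | $q^+(v)-p^+(v)$ |
| link | $v^+\to v^\oplus$ | $v\in I$ | $p^+(v)-q^+(v)$ |
| forward | $u^+\to v^-$ | $uv\in E\setminus M$ is exposed | $c'(uv)$ |
| backward | $v^-\to u^+$ | $uv\in M$ is exposed | $-c'(uv)$ |
| link | $v^-\to v^\ominus$ | $v\notin J$ | $q^-(v)-p^-(v)$ |
| link | $v^\ominus\to v^-$ | $v\in J$ | $p^-(v)-q^-(v)$ |
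| exchange | $v^\ominus\to u^\ominus$ | $v\in\mathrm{cl}^-(J)\setminus J$, $u\in J\cap C^-(J\mid v)$ | $q^-(u)-q^-(v)$ |
| sink | $v^\ominus\to t$ | $v\notin\mathrm{cl}^-(J)$ | $-q^-(v)$ |

Each $A^+$ has exactly one entering arc, and each $A^-$ has exactly one leaving arc. A *reversal* is the forward arc of a paired edge $e$ with $\bar e\in M$.

**Slacks.** During a phase, the dual variables have the form $\xi+k\varepsilon$, where $k$ is an integer and $\varepsilon$ is a positive infinitesimal. They are stored as pairs and compared lexicographically. Conditions (C1)–(C5) refer to the *standard parts* $\xi$.

We choose a balanced integer function $\eta$ on $E$, and define the *slack* of an edge by $\sigma(e)=c'(e)+\eta(e)\varepsilon$. Thus $\sigma$ is balanced. The arc of $e$ has slack $\sigma(e)$ if it is forward and $-\sigma(e)$ if it is backward. The slack of any other arc is its reduced cost plus $n\varepsilon$. An arc of slack zero is *tight*.

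To *lower* a node by $\theta$ means the following.

- For $s$ or $v^\oplus$, subtract $\theta$ from $\lambda$ or $q^+(v)$, respectively.
- For $v^\ominus$, add $\theta$ to $q^-(v)$.
- For $A^+$, subtract $\theta$ from $p^+$ on $A$ and add it to $z(A)$.
- For $A^-$, add $\theta$ to $p^-$ on $A$ and subtract it from $z(A)$.

The change of $z$ is omitted for singletons. Arcs leaving the node lose $\theta$ of slack and arcs entering it gain $\theta$. Edges inside cells are unaffected.

**Lenses.** For an odd cycle $C$ of $G/\mathcal B$, let $Z(C)$ be the set of arcs coming from $C\cup\bar C$. If directions are ignored, $Z(C)$ is a single cycle through both nodes of every cell on $C$. We call $C$ a *lens from $Y^+$ to $X^-$* if $Z(C)$ is tight and is the union of two directed paths from $Y^+$ to $X^-$. These two paths are its *sides*.

The search keeps a set $L$ of *labelled* nodes, spanned by a tree of *parent arcs* rooted at $s$. A maximal blossom $B$ is *inner* if $B^-\in L$ and $B^+\notin L$. A minimum over the empty set is $\infty$.

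**Algorithm Fast-WIEF**

**Input.** An odd-cycle-symmetric weighted digraph $(G,c)$ and matroids $\mathbf M^+,\mathbf M^-$.

**Output.** An optimal independent even factor and an optimal solution of (D).

**Step 1.** Set $M=\emptyset$, $\mathcal B=\emptyset$ and $p^-=q^-=0$. Set $\lambda$ and all values of $p^+,q^+$ to $\max_e c(e)$.

**Step 2.** Begin a phase. Replace the dual variables by their standard parts, normalize $M$ and choose $\eta$ as in Section 4.1, and set $L=\{s\}$.

**Step 3.** Among the arcs leaving $L$, choose an arc $a$ of minimum slack $\theta_1$, preferring one that is not a reversal. Put $\theta_2=\max\{0,\min\{z(B)\mid B\text{ is inner}\}\}$.

- (a) If $\lambda\le\min\{\theta_1,\theta_2\}$, lower all nodes of $L$ by $\max\{0,\lambda\}$, take standard parts, and return the solutions of Proposition 6.
- (b) Otherwise, if $\theta_1\le\theta_2+n\varepsilon$, lower all nodes of $L$ by $\theta_1$ and go to Step 4.
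- (c) Otherwise, lower all nodes of $L$ by $\theta_2$ and go to Step 5.

**Step 4.** Let $P$ be the tree path to the tail of $a$, followed by $a$. If a final segment of $P$ is a side of a lens $C$, apply Shrink$(C)$. Otherwise apply Grow$(a)$. Go to Step 6 if $t\in L$, and to Step 3 if not.

**Step 5.** Apply Expand$(B)$ to an inner blossom $B$ with $z(B)\le0$, and go to Step 3.

**Step 6.** Apply Augment$(P)$ and go to Step 2.

### 4.1 Step 2: perturbation and invariants

To *normalize* $M$, consider each cycle of $M/\mathcal B$ that consists of paired edges. It is even. Replace it by the digons of every second edge, and refill its cells accordingly. The sets $I$ and $J$ do not change, and (C2) is preserved by Proposition 5. The paired edges of $M/\mathcal B$ now form disjoint paths and digons.

If the maximal cell of $v$ lies on one of these paths, let $g(v)$ be its distance from the start of the path. Otherwise let $g(v)=0$. Define $\eta$ by the first case that applies:

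$$
\eta(uv)=\begin{cases}
0&\text{if $uv\in M$ or $uv$ is a ring edge},\\
n&\text{if $uv$ is not paired or $vu\in M$},\\
n\bigl(1+\max\{0,g(u)-g(v)\}\bigr)&\text{otherwise}.
\end{cases}
$$

Every paired edge satisfies $\eta(uv)-\eta(vu)=n(g(u)-g(v))$. Hence $\eta$ is balanced.

The search preserves the following invariants.

- **(I1)** All slacks of arcs and edges are nonnegative. They are zero on $M$ and on ring edges.
- **(I2)** Every labelled node other than $s$ has a tight parent arc with a labelled tail. A backward arc has both ends labelled or neither.
- **(I3)** Every non-backward arc with an unlabelled tail has positive slack. If $A^+\notin L$, then arcs leaving $A^+$ have slack at least $|A|\varepsilon$, and non-ring edges in $E[A]$ have slack at least $n\varepsilon$.
- **(I4)** There is no directed cycle of tight arcs.
- **(I5)** No side of a lens consists entirely of parent arcs.

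By (I2) and (I4), the parent arcs do form a tree rooted at $s$. After Step 2, all reduced costs are nonnegative by (C2)–(C5) and (M1). Every non-backward arc therefore has slack at least $n\varepsilon$, and the invariants hold.

**Proposition 7.** *Assume (I1).*

*(i) An odd cycle $C$ of $G/\mathcal B$ with zero slack is a lens from $Y^+$ to $X^-$ if and only if $M\cap(C\cup\bar C)$ consists of the even path from $X$ to $Y$ and of digons covering the other cells.*

*(ii) If (I2) and (I3) hold, then all nodes of a tight directed cycle are labelled. So are all nodes of a lens from $Y^+$ to $X^-$, except possibly $X^-$. In particular, all nodes of a lens violating (I5) are labelled.*

*Proof.* (i) By Proposition 5, $Z(C)$ is tight. Its backward arcs form a matching. It is the union of two directed paths from $Y^+$ to $X^-$ exactly when this matching covers all nodes but $Y^+$ and $X^-$. The cycle $Z(C)$ has just one such matching, namely the one described.

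(ii) No tight arc leaves an unlabelled node $A^+$. Any other tight arc with an unlabelled tail is backward and leads to such a node. This settles directed cycles. In a lens, every node $A^+$ has a tight leaving arc and is therefore labelled. Every node $A^-\ne X^-$ is joined to one of these by a backward arc. ∎

### 4.2 Steps 3–4: dual update, Grow and Shrink

Grow$(a)$ labels the head of $a$, with parent arc $a$. If a backward arc leaves this node, its head is labelled too, with that arc as its parent arc.

Shrink$(C)$ is applied to a lens from $Y^+$ to the unlabelled head $X^-$ of $a$. It adds the union $B$ of the cells of $C$ to $\mathcal B$, with $C_B=C$ and $z(B)=0$. The node $B^+$ is labelled and inherits the parent arc of $Y^+$. The node $B^-$ is unlabelled. All other nodes keep their labels and parent arcs.

**Proposition 8.** *Step 3, Grow and Shrink preserve (C1) and (I1)–(I5).*

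*Proof.* In Step 3 only arcs leaving $L$ lose slack. They lose at most $\theta_1$, and none of them is backward. This gives (I1)–(I3). Slacks within $L$ are unchanged, so (I4) and (I5) follow from Proposition 7(ii).

For Grow, only (I5) needs comment. A side ends with a forward arc, so a new violating side would end with $a$. Step 4 has excluded this.

Now consider Shrink, and put $Z=Z(C)$. By Proposition 7(i), an edge of $M$ between cells of $C$ that is outside $C\cup\bar C$ would lead from $Y$ to $X$. Its arc $X^-\to Y^+$ would contradict (I4). Hence $M\cap E[B]$ is a filling, and (C1) holds. No slack changes and the new ring edges have slack zero, so (I1) holds.

The only arc entering $B^+$ is the one that entered $Y^+$. The only arc leaving $B^-$ is the one that left $X^-$. Any parent arc from a node of $Z$ to an outside node had a tail of the form $A^+$, and it now leaves $B^+$. This gives (I2) and (I3).

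Take a topological order of the old tight graph. Among the nodes of $Z$, the node $Y^+$ comes first and $X^-$ comes last. Putting $B^+$ in the place of $Y^+$ and $B^-$ in the place of $X^-$ gives a topological order of the new tight graph. This proves (I4).

Finally, a lens violating (I5) must avoid $B$, because $B^-$ is unlabelled. It would therefore have violated (I5) before. ∎

We next make the test in Step 4 explicit. Call a path of $G^*$ *plain* if all its arcs come from paired edges and all its backward arcs come from digons of $M$.

**Proposition 9.** *In Step 4, let $R$ be a final segment of $P$ from $Y^+$ to $X^-$. Then $R$ is a side of a lens if and only if $a$ is not a reversal, $R$ is plain, and $M/\mathcal B$ has an even path $Q$ of paired edges from $X$ to $Y$.*

*Proof.* Suppose $R$ is a side. Both arcs of the lens entering $X^-$ are tight and leave $L$, and at most one of them is a reversal. By the choice in Step 3, $a$ is not a reversal. Proposition 7(i) supplies $Q$. If $X=Y$, both sides are plain. Otherwise one side runs from $Y^+$ through the digons to $X^-$, and the other ends with the reversal of the first edge of $Q$. Thus $R$ is the former, and it is plain.

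Conversely, suppose first that $R$ uses at most one arc of each digon. The forward edges of $R$, the reverses of its backward edges, and $Q$ then form an odd cycle $C$ of zero slack. The set $M\cap(C\cup\bar C)$ contains $Q$ and the digons met by $R$. Any further edge would lead from $Y$ to $X$, contrary to (I4). Hence $C$ is a lens with side $R$.

If $R$ used both arcs of some digon, choose two such arcs as close together as possible. Between them lies a plain path of parent arcs from some $W^+$ to $W^-$ that uses no digon twice. By the preceding paragraph it is a side of a lens, contrary to (I5). ∎

### 4.3 Step 5: Expand

When Expand$(B)$ is called, $z(B)$ has standard part zero and every arc leaving $L$ has slack greater than $n\varepsilon$. Put $\Lambda=|B|\varepsilon$ and $L_0=L\setminus\{B^-\}$.

Remove $B$ from $\mathcal B$ and add $z(B)/\varepsilon$ to $\eta$ on $E[B]$. No slack changes, and $\eta$ remains balanced. By Proposition 7(i), $C_B$ is now a lens from some $Y^+$ to some $X^-$. Put $Z=Z(C_B)$, and write $x\preceq y$ if $Z$ contains a directed path from $x$ to $y$. For each node $y$ of $Z$ define

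$$
\begin{aligned}
\delta(y)&=\varepsilon\sum_{A:\ A^+\preceq y,\ A^+\ne y}|A|,\\
\mu(y)&=\text{the minimum slack of an arc from $L_0$ to a node $x\preceq y$},\\
\theta(y)&=\max\{\delta(y),\ \Lambda-\mu(y)\}.
\end{aligned}
$$

Lower every node of $L_0$ by $\Lambda$, and every node $y$ of $Z$ by $\theta(y)$. Label $y$ exactly when $\Lambda-\mu(y)\ge\delta(y)$.

If an arc from $L_0$ into such a node $y$ attains $\mu(y)$, it becomes the parent arc of $y$. Otherwise the parent arc is an arc $x\to y$ of $Z$ with $\mu(x)=\mu(y)$.

**Proposition 10.** *Expand preserves (C1) and (I1)–(I5).*

*Proof.* Condition (C1) is immediate. We have $0\le\theta\le\Lambda$, and $\theta$ is nondecreasing along $Z$.

The old parent arc of $B^-$ gives $\mu(X^-)=0$. So $X^-$ is labelled and $\theta(X^-)=\Lambda$. An arc from $L_0$ to $Y^+$ used to leave $L$, so $\mu(Y^+)>\Lambda$. So $Y^+$ is unlabelled and $\theta(Y^+)=0$.

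*Invariants (I1)–(I3).* We go through the arcs by type.

1. The ends of a backward arc of $Z$ have the same $\delta$ and $\mu$. Hence they have the same label and are lowered equally. The same is true of all other backward arcs, by the statements on $X^-$ and $Y^+$.
2. An arc from $L_0$ to a node $y$ of $Z$ has new slack at least $\mu(y)-\Lambda+\theta(y)\ge0$.
3. Any other arc with tail in $L_0\cup\{X^-\}$ either ends in $L_0$ and keeps its slack, or had slack greater than $\Lambda$.
4. An arc whose tail is unlabelled and outside $Z$ loses no slack.
5. A forward arc $A^+\to y$ of $Z$ gets slack $\theta(y)-\theta(A^+)\ge0$. If $A^+$ is unlabelled, this is at least $\delta(y)-\delta(A^+)\ge|A|\varepsilon$.
6. Any other arc leaving a node $A^+$ of $Z$ either left $B^+$ or comes from a non-ring edge of $E[B]$. By (I3) its slack was at least $\Lambda$, so it is now at least $\Lambda-\theta(A^+)\ge0$. If $A^+$ is unlabelled, this bound is $\Lambda-\delta(A^+)\ge|A|\varepsilon$.

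Edges inside the remaining cells keep their slacks. A new parent arc from $L_0$ is tight by the computation in case 2. For a parent arc $x\to y$ in $Z$, we have $\mu(x)=\mu(y)$ and $\delta(x)\le\delta(y)$. Hence $x$ is labelled and $\theta(x)=\theta(y)$. This proves (I1)–(I3).

In case 6, a labelled head lies in $L_0$ or is a node $W^-$ of $Z$, and $\delta(W^-)>0$. Such a head has been lowered by a positive amount. Therefore:

$(*)$ *Every tight arc from a node $A^+$ of $Z$ to a labelled node belongs to $Z$.*

*Invariant (I4).* A tight directed cycle has only labelled nodes. If it avoids $Z$, it was tight before. Otherwise, by $(*)$, it enters $Z$ from $L_0$, follows $Z$ to $X^-$, and returns to $L_0$. Since $L_0$ and $X^-$ were lowered equally, the entering arc and all arcs outside $Z$ were tight before. They formed a tight cycle through $B^-$, a contradiction.

*Invariant (I5).* Let $C$ be a violating lens. All its nodes are labelled.

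Suppose $C$ has cells both inside and outside $B$. Then $C$ and $\bar C$ each have an edge leaving $B$. At most one of these two edges lies in $M$, and the other contradicts $(*)$.

Suppose $C$ lies inside $B$. Its backward arcs belong to $Z$ by (C1), and its forward arcs belong to $Z$ by $(*)$. Thus $Z(C)=Z$, which contains the unlabelled node $Y^+$.

Hence $C$ avoids $B$, and it violated (I5) before, again a contradiction. ∎

Only Step 3 changes standard parts, and it lowers $s$ together with the other labelled nodes. Together with the choice of the amounts, this preserves (C3). Conditions (C2), (C4) and (C5) then follow from (I1) and (M1). Thus (C1)–(C5) hold throughout the search.

### 4.4 Step 6: Augment

Here $P$ is the tree path from $s$ to $t$. Let $F$ be obtained from $M/\mathcal B$ by adding the forward edges of $P$ and deleting its backward edges. Recall that $A^+$ has one entering arc and $A^-$ has one leaving arc. Hence $F$ has at most one edge entering and one edge leaving each maximal cell.

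If $P$ visits $A^-$, the new entry of $A$ is the vertex at which $P$ enters $A^-$. If $P$ visits $A^+$, the new exit is the vertex at which $P$ leaves $A^+$. Other entries and exits are unchanged. Augment$(P)$ replaces $M$ by the union $M'$ of $F$ and the corresponding fillings.

**Proposition 11.** *The set $F$ contains no odd cycle of $G/\mathcal B$.*

*Proof.* Suppose $C\subseteq F$ is an odd cycle. Its slack is zero, so $Z=Z(C)$ is tight by Proposition 5. Also $\bar C\cap F=\emptyset$, by the degree bounds.

Orient the undirected cycle $Z$ cyclically, so that edges of $\bar C$ go from plus nodes to minus nodes and edges of $C$ go from minus nodes to plus nodes. The arcs of $Z\setminus P$ agree with this orientation, and the arcs of $Z\cap P$ oppose it. Hence $P'=P\triangle Z$ is the support of a $0$–$1$ flow of value one from $s$ to $t$. All its arcs are tight, so by (I4) it is a path.

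Again by (I4), $P$ and $P'$ visit their common nodes in the same order. Between consecutive common nodes, they either use the same arc or form an undirected cycle made of two directed paths. Since $P\triangle P'=Z$ is a single cycle, the second case occurs exactly once.

The first node of these two paths has two leaving arcs, so it is some $Y^+$. Their last node has two entering arcs, so it is some $X^-$. Thus $C$ is a lens with a side contained in $P$, contrary to (I5). ∎

**Proposition 12.** *Augment preserves (C1)–(C5) and increases $|M|$ by one.*

*Proof.* In $M'$ all in-degrees and out-degrees are at most one. Each cycle of $M'$ is a digon of a filling or the lift of a cycle of $F$. By Proposition 11, $M'$ is an even factor, and it fills $\mathcal B$ by construction. Its edges have slack zero, which gives (C2). Condition (C3) is unaffected.

The set $I'=\partial^+M'$ arises from $I$ by adding $v$ for each link $v^\oplus\to v^+$ of $P$ and deleting $v$ for each link $v^+\to v^\oplus$ of $P$. At these vertices $p^+$ and $q^+$ have equal standard parts, so (C4) holds for $I'$.

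Let $s\to v_0^\oplus$ be the first arc of $P$. Let $u_i^\oplus\to v_i^\oplus$ for $i=1,\dots,k$ be its exchange arcs for $\mathbf M^+$, in order. Then

$$I'=(I\setminus\{u_1,\dots,u_k\})\cup\{v_0,\dots,v_k\},$$

so $|M'|=|M|+1$.

An exchange arc $u^\oplus\to v^\oplus$ has slack $q^+(u)-q^+(v)+n\varepsilon$. Hence all perfect matchings of $\{u_1,\dots,u_k\}$ to $\{v_1,\dots,v_k\}$ by exchange arcs have the same total slack, namely zero. They therefore consist of tight arcs. A matching other than the given one contains an arc $u_i^\oplus\to v_j^\oplus$ with $j<i$. This arc closes a tight cycle with $P$, contrary to (I4).

By (M2) and $v_0\notin\mathrm{cl}^+(I)$, the set $I'$ is independent. In standard parts, $q^+(v_0)=\lambda$ and $q^+(v_i)=q^+(u_i)$. So $I'$ has the same $(q^+-\lambda)$-weight as $I$, which gives (C5).

The argument for $\partial^-M'$ is the same, with the last arc of $P$ in place of the first. ∎

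### 4.5 Complexity analysis

**Proposition 13.** *There are at most $n+1$ phases. In each phase, Step 3 is executed $O(n)$ times, and the blossoms shrunk or expanded have $O(n)$ children in total.*

*Proof.* The first claim follows from Proposition 12.

Within a phase, once $v^+$ is labelled it remains so. A blossom created in the phase is therefore not expanded in it. The expanded blossoms all belong to the initial laminar family and the created ones to the final family. This bounds their number and the number of their children.

Consequently only $O(n)$ nodes ever exist in the phase. Each Grow labels a node, which stays labelled as long as it exists. ∎

The algorithm thus halts, with $\lambda=0$ after standard parts are taken. Its output is optimal by Proposition 6.

**Remark 14.** The numbers stay small, so the algorithm is strongly polynomial. Standard parts are integer combinations of the weights. They lie between $0$ and $\max_e c(e)$, because none changes faster than $\lambda$.

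The coefficients of $\varepsilon$ are bounded by a polynomial in $n$, for the following reasons.

- One iteration takes $z(B)$ at most $O(n)\varepsilon$ below $\min\{0,z(B)\}$. Hence $\eta$ stays polynomially bounded.
- All fillings of a cell have zero slack and the same $z$-terms. Comparing two of them bounds the coefficient of $p^+(u)-p^+(v)$ for $u,v$ in one cell, and likewise for $p^-$.
- In Step 4, follow the tight path $P$ and the next backward arc, if there is one. The last node is $t$ or carries a variable that has moved by at most $O(n^2)\varepsilon$ in this phase. This variable is $q^\pm(v)$, $p^+(v)$, or $p^-(v)$ with $v\notin J$. Tightness along the path then bounds the coefficient of $\lambda$.
- If Step 3(c) lowers by a positive amount, the new $\lambda$ equals the value that $\lambda-z(B)$ had when the minimizing blossom $B$ became inner. At that time $z(B)$ had coefficient $O(n)$. So this step, like Expand, increases the bound for $\lambda$ only by $O(n)$.

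Every lowering amount is a difference of two values of $\lambda$ or lies in $[0,n\varepsilon]$. This bounds the remaining coefficients.

**Theorem 15.** *For an odd-cycle-symmetric weighted digraph and two matroids given by independence oracles, Algorithm Fast-WIEF finds a maximum-weight independent even factor and an optimal solution of (D) in $O(n^3\gamma)$ time. The dual solution is integral if $c$ is.*

*Proof.* The sets $I$ and $J$ are fixed during a phase, so $O(n^2)$ tests determine all source, sink and exchange arcs. We show that the rest of the phase takes $O(n^2)$ time.

At the start of the phase, store each unexposed edge with the smallest blossom containing both its ends. Nearest common ancestor queries do this in $O(m)$ time [13]. Expand passes the accumulated change of $\eta$ to the children, and applies it to an edge only when that edge becomes exposed. This happens at most once per edge.

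For each cell $A$ and each vertex $u\notin A$, store the best edge outside $M$ from $u$ into $A$, in the order of Step 3. These edges undergo equal slack changes while $A$ exists, so the best one does not change. The entries of a blossom are computed in $O(n)$ time per child.

For each node $A^-$, also store its best forward arc from $L$. These values are updated in $O(n)$ time whenever $u^+$ becomes labelled for a vertex $u$. The value for a new node is computed in $O(n)$ time. The best exchange arc from $L$ into each node is maintained in the same way. There are only $O(n)$ arcs of other types.

With this information, Step 3 takes $O(n)$ time, including the lowering. By Proposition 9, the test in Step 4 needs only a walk along $P$ and a walk along a path of $M$. The remaining work in each procedure takes $O(n)$ time. For refilling, number the vertices so that cells are intervals; each blossom then costs time proportional to its number of children. Proposition 13 completes the proof. ∎

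For a matroid given by a matrix with at most $n$ rows, fast Gaussian elimination [15] finds the closure and all fundamental circuits of an independent set with $O(n^\omega)$ field operations. Doing this once per phase gives the next result.

**Theorem 16.** *If $(G,c)$ is odd-cycle-symmetric and each matroid is given by a matrix with at most $n$ rows, then the WIEFP can be solved in $O(n^{\omega+1})$ time, with field operations at unit cost.*

### 4.6 Sparse digraphs

**Theorem 17.** *A maximum-weight even factor in an odd-cycle-symmetric weighted digraph can be found in $O(\min\{n^3,nm\log n\})$ time.*

*Proof.* Take both matroids to be free. There are no exchange arcs and no tests are needed, so Theorem 15 gives $O(n^3)$. It remains to implement a phase in $O(m\log n)$ time.

*Dual updates.* We use priority queues in the manner of Galil, Micali and Gabow [11]. Between changes of its label, a node is lowered together with $s$ or not at all. Variables can therefore be stored by offsets from $\lambda$.

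An arc from $L$ into $v^-$, with head vertex $v$, has slack $\kappa+\lambda+p^-(v)$ for a constant $\kappa$. Insert it into a heap for $v$ when its tail becomes labelled. Keep the vertices of each maximal cell in a balanced tree. The tree supports split, join, uniform addition to $p^+$ or $p^-$, and minimization of $\kappa+p^-(v)$, each in $O(\log n)$ time.

A global heap holds the best arc into each unlabelled $A^-$, together with the $O(n)$ arcs from $L$ to other unlabelled nodes. Its key is the slack minus $\lambda$, which Step 3 does not alter. Another heap holds the inner blossoms with key $z(B)-\lambda$.

An edge hidden by Shrink is discarded when it appears as a minimum, since it cannot be exposed again in this phase. The heaps of an inner blossom contain no such edges, so splitting its tree gives the values needed for $\mu$. Each arc is inserted into a vertex heap at most once. Shrink and Expand need $O(1)$ further operations per child.

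*The test in Step 4.* Maintain a forest on the labelled nodes $A^+$. In it, $W^+$ is a child of $U^+$ if the search tree has a plain path of length two from $U^+$ to $W^+$. Dynamic trees [22] support link, cut, root and ancestor queries in $O(\log n)$ time.

Grow needs at most one link, and Expand needs $O(1)$ operations per child. In Shrink, attach all other plus nodes of the lens directly to $Y^+$, which then represents $B^+$. By (I4), none of them was an ancestor of $Y^+$.

By Proposition 9, the test can succeed only if $a=U^+\to X^-$ comes from a paired edge and is not a reversal. It then succeeds exactly in the following two cases.

- $X^+$ is an ancestor of $U^+$ in the forest.
- For the root $Y^+$ of the tree containing $U^+$, the cell $Y$ follows $X$ at positive even distance on a path of paired edges of $M/\mathcal B$.

In the second case only the root matters, because a cell on such a path lies in no digon. Paths inside cells are even, so this case can be checked from the positions of the entries of $X$ and $Y$ on the paths of paired edges of $M$. These positions are fixed during the phase. A detected lens $C$ is traced in $O(|C|\log n)$ time.

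By Proposition 13, the phase takes $O(m\log n)$ time. ∎

### 4.7 Fewer independence tests

We now avoid listing the exchange arcs. After the closures have been computed with $O(n)$ tests, the search only needs an exchange arc of minimum slack leaving $L$.

Fix one matroid. Call a possible tail of its exchange arcs *active* once it is labelled, and a possible head *living* while it is unlabelled. A phase has at most $n$ *events*, each of which activates a tail or kills a head.

An arc from an active tail $x$ to a living head $y$ has slack $\alpha(x)+\beta(y)+\lambda$. Here $\beta$ is known at the start of the phase, and $\alpha(x)$ is fixed when $x$ is activated. We keep the best arc found so far into each living head, and ensure that one of these minimizes $\alpha+\beta$.

Let $S$ be the current independent set, let $v\in\mathrm{cl}(S)\setminus S$, and let $R\subseteq S$. Then $(S\setminus R)\cup\{v\}$ is independent exactly when $R$ meets $C(S\mid v)$. Binary search therefore finds the first member of an ordered list $R$ in this circuit, or shows that there is none, with $O(\log n)$ tests [4, 19]. We call this a *probe* at $v$.

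**The matroid $\mathbf M^-$.** Here probes are made at tails, and we use Tu's buffering idea [25]. After every $\lceil\sqrt n\rceil$ events, sweep through the active tails in increasing order of $\alpha$. For each, find all living neighbours not yet reached in this sweep. This takes $O(n)$ probes and gives each living head its best active tail.

After each event, also probe every tail activated since the last sweep, to find its living neighbour of least $\beta$. A minimizing arc is found by one of these two methods. The total is $O(n^{3/2})$ probes.

**The matroid $\mathbf M^+$.** Here probes are made at heads. Sort the heads by increasing $\beta$, and divide them into consecutive *groups* of size $b$, the last possibly smaller. The *front* of a tail is the first group containing a living neighbour of it. To *refresh* a group, probe each of its living heads for its active neighbour of least $\alpha$.

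After each event, refresh every group that is the front of an active tail and has not been refreshed since that tail was activated. This suffices. Indeed, some minimizing arc $x\to y$ has $y$ in the front of $x$, and the refresh has found an arc into $y$ that is at least as good.

**Proposition 18.** *A phase has $O(n\log n)$ refreshes.*

*Proof.* Consider a refresh at event $j$ caused by a tail activated at event $i$. At most $n$ refreshes have $i=j$. If $i<j$, charge the refresh to the smallest dyadic interval $W$ containing $i$ and $j$. Then $i$ is in the first half of $W$ and $j$ is in the second.

Each group is charged to $W$ at most once, since one refresh in the second half serves all tails from the first half. A charged group either loses a head during $W$ or is still the front of the responsible tail at the end of $W$. Thus $W$ receives at most $2|W|$ charges. Summing over all dyadic intervals gives the claim. ∎

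To know the fronts, we maintain for each group and each tail, active or not, a living neighbour in that group whenever there is one. Call it a *witness*. The *load* of a head is the number of tails for which it is the witness. Related maintenance problems are studied in [3, 26].

Witnesses are assigned at the start, and reassigned when they die, as follows. Take a living head of least load in the group that has not been set aside, and probe it against the tails lacking a witness. If a tail is found, assign it to this head. Otherwise set the head aside for this round. Repeat until all living heads of the group are set aside.

Each assigned tail gets a living neighbour of least load, and a round has at most $b$ unsuccessful probes. The doubling argument below resembles the analysis of greedy on-line assignment in [1].

**Proposition 19.** *Each group has $O(n\log^4n)$ witness assignments in a phase.*

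*Proof.* The load of a living head never decreases, so we must bound the sum of the final loads. Put $k=\lceil\log_2n\rceil+1$. Heads of final load less than $2k$ contribute at most $2kn$.

For $\Delta\in\{1,2,4,\dots\}$, let $H_0$ be the set of heads with final load in $[2k\Delta,4k\Delta)$. Given $H_i$, call a tail *$i$-late* at $v$ if $v$ is among the last $8k$ members of $H_i$ in its sequence of witnesses. Let $H_{i+1}$ consist of the heads of $H_i$ at which at most $\Delta$ tails are $i$-late. Then $|H_i\setminus H_{i+1}|\le8kn/\Delta$.

We claim that $H_k=\emptyset$. Otherwise, fix a moment when some head of $H_k$ has load $2k\Delta$. Let $S_i$ be the set of heads of $H_i$ that are living and have load at least $2i\Delta$ at this moment. Thus $S_k\ne\emptyset$.

Let $i\ge1$ and $v\in S_i$. The $2\Delta$ tails that raised the load of $v$ from $2(i-1)\Delta$ to $2i\Delta$ are still assigned to $v$. At least $\Delta$ of them are not $(i-1)$-late at $v$, and each of these has at least $8k$ later witnesses in $H_{i-1}$. Those witnesses are living now. They had load at least $2(i-1)\Delta$ when the tail was assigned to $v$, so they belong to $S_{i-1}$.

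Different heads $v$ give different tails, and a head of $H_0$ is ever a witness for fewer than $4k\Delta$ tails. Counting pairs gives

$$|S_{i-1}|\ge\frac{8k\Delta}{4k\Delta}\,|S_i|=2|S_i|.$$

Hence $|S_0|\ge2^k>n$, a contradiction.

It follows that $|H_0|\le8k^2n/\Delta$, so $H_0$ contributes at most $32k^3n$. At most $k$ values of $\Delta$ occur. ∎

**Theorem 20.** *For an odd-cycle-symmetric weighted digraph and two matroids given by independence oracles, the output of Theorem 15 can be computed deterministically with $O(n^{5/2}\log^4n)$ independence tests, in $O(n^{5/2}(\gamma+n)\log^4n)$ time.*

*Proof.* By Propositions 18 and 19, the number of probes in a phase is

$$O\!\left(n^{3/2}+nb\log n+\lceil n/b\rceil\,n\log^4n\right).$$

For $b=\lceil\sqrt n\log n\rceil$ this is $O(n^{3/2}\log^3n)$. A probe takes $O(\log n)$ tests and $O((\gamma+n)\log n)$ time, including the construction of the tested sets.

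Maintaining the lists and loads costs $O(n)$ per probe or event. Fronts only move forward, so they cost $O(n^2)$ per phase. All other work takes $O(n^2)$ time per phase, as in Theorem 15. Multiplying by the number of phases proves the theorem. ∎

## References

[1] Azar, Y., Naor, J., Rom, R.: The competitiveness of on-line assignments. *J. Algorithms* **18**, 221–237 (1995)

[2] Babenko, M.A.: Improved algorithms for even factors and square-free simple $b$-matchings. *Algorithmica* **64**, 362–383 (2012). Preliminary version: arXiv:1004.2115

[3] Bhattacharya, S., Saranurak, T., Sukprasert, P.: Simple dynamic spanners with near-optimal recourse against an adaptive adversary. arXiv:2207.04954 (2022)

[4] Chakrabarty, D., Lee, Y.T., Sidford, A., Singla, S., Wong, S.C.: Faster matroid intersection. In: *Proceedings of the 60th FOCS*, pp. 1146–1168 (2019)

[5] Cunningham, W.H.: Matching, matroids, and extensions. *Math. Program.* **91**, 515–542 (2002)

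[6] Cunningham, W.H., Geelen, J.F.: The optimal path-matching problem. *Combinatorica* **17**, 315–337 (1997)

[7] Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Natl. Bur. Stand. Sect. B* **69**, 125–130 (1965)

[8] Ene, A., Nguyen, H.L.: A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822 (2026)

[9] Frank, A.: A weighted matroid intersection algorithm. *J. Algorithms* **2**, 328–336 (1981)

[10] Gabow, H.N.: Data structures for weighted matching and extensions to $b$-matching and $f$-factors. *ACM Trans. Algorithms* **14** (2018). arXiv:1611.07541

[11] Galil, Z., Micali, S., Gabow, H.N.: An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. *SIAM J. Comput.* **15**, 120–130 (1986)

[12] Goldberg, A.V., Karzanov, A.V.: Path problems in skew-symmetric graphs. *Combinatorica* **16**, 353–382 (1996)

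[13] Harel, D., Tarjan, R.E.: Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.* **13**, 338–355 (1984)

[14] Harvey, N.J.A.: Algebraic structures and algorithms for matching and matroid problems. In: *Proceedings of the 47th FOCS*, pp. 531–542 (2006)

[15] Ibarra, O.H., Moran, S., Hui, R.: A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms* **3**, 45–56 (1982)

[16] Iwata, S., Takazawa, K.: The independent even factor problem. *SIAM J. Discrete Math.* **22**, 1411–1427 (2008)

[17] Iwata, Y., Yamaguchi, Y.: Finding a shortest non-zero path in group-labeled graphs. arXiv:1906.04062 (2019)

[18] Király, T., Makai, M.: On polyhedra related to even factors. In: *Proceedings of the 10th IPCO*, LNCS **3064**, pp. 416–430 (2004)

[19] Nguyen, H.L.: A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129 (2019)

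[20] Pap, G.: Combinatorial algorithms for matchings, even factors and square-free 2-factors. *Math. Program.* **110**, 57–69 (2007)

[21] Schrijver, A.: *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin (2003)

[22] Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. *J. Comput. Syst. Sci.* **26**, 362–391 (1983)

[23] Takazawa, K.: A weighted even factor algorithm. *Math. Program.* **115**, 223–237 (2008)

[24] Takazawa, K.: A weighted independent even factor algorithm. *Math. Program.* **132**, 261–276 (2012)

[25] Tu, T.-W.: Subquadratic weighted matroid intersection under rank oracles. In: *Proceedings of the 33rd ISAAC* (2022). arXiv:2212.00508

[26] Watanabe, M.: Subquadratic-query algorithms for finding another maximum matroid intersection. arXiv:2609.18199 (2026)
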